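\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\top}
\newcommand{\um}{\underline{m}}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}
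\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\AVaR}{AVaR}

\begin{document}

\title{Where does Nash lead?\\ Allocating systemic risk in deep interbank markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capital for systemic risk can be allocated competitively, by the Nash allocation rules of Ararat and Feinstein, or cooperatively, by pooling the banks and dividing the pooled requirement. We relate the two in Eisenberg-Noe networks whose gross interbank exposures grow while net positions stay fixed. We assume that net liabilities are positive, that the coherent risk measure is continuous from below, and that the least admissible capital does not already meet the pooled requirement. The total of every Nash allocation then tends to the pooled requirement, and the allocations converge along every strongly connected ray of exposures. When the pooled system has a unique worst-case measure, we determine the exact set of limits over all networks. It is described by coalition inequalities, and rank-one exposures reach a dense subset of it. Under the expectation, this set is the Pareto frontier of the Nash allocations of all networks with the given net positions. Under Average Value-at-Risk, for moderate shocks with an atomless aggregate, the only limit is the Euler allocation, which lies in the core, provided that the Average Value-at-Risk of the aggregate exceeds its Value-at-Risk by at most the tolerated loss. Beyond this threshold, there are three-bank systems in which no limit lies in the core.
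\end{abstract}

\section{Introduction}\label{sec:intro}

A systemic risk measure states how much capital a financial system needs. A regulator must also decide which bank is to hold it. Two approaches to this decision start from opposite views of how banks behave:
\begin{itemize}
\item \textbf{Competitive allocations:} \cite{AF} split the aggregation function into one test per bank. Each bank holds the least capital that passes its own test, given the capital of the others. The resulting \emph{Nash allocation} depends on the network of obligations and involves no agreed transfers.
\item \textbf{Cooperative allocations:} The banks pool their resources, as in the scenario-dependent systemic risk measures of \cite{BFFM19}. The pooled requirement is then divided by the Euler principle, or so that no coalition gains by leaving \citep{Denault,Tasche}. For Average Value-at-Risk, this gives the marginal expected shortfall used by \cite{APPR}.
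\end{itemize}

\cite{AF} leave the allocation of scenario-dependent systemic risk measures open and suggest that it calls for cooperative game theory. The obstacle is easy to see. If each bank's test is a share of the pooled test, then every admissible division of the pooled requirement is a Nash allocation.

The interbank market supplies a selection. Offsetting loans leave net positions unchanged, but under proportional clearing they move losses from weak banks to strong ones. As such loans grow, the network comes to behave like a pool. The differences between the banks' recovery rates vanish, but they are multiplied by ever larger exposures, and so they continue to determine the individual charges. We ask which divisions of the pooled requirement arise in this way.

We work in the model of \cite{EN}, without bankruptcy costs. Throughout, net liabilities are positive, the coherent risk measure is continuous from below, and the least admissible capital falls short of the pooled requirement (Assumptions~\ref{asmp:net}, \ref{asmp:rho} and~\ref{asmp:floor}). There are three main contributions.

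First, we show that \textbf{competition attains the cooperative total}. The total of every Nash allocation exceeds the pooled requirement by at most a multiple of a mixing coefficient of the network, with a constant that does not involve the number of banks (Theorem~\ref{thm:total}). Along every strongly connected ray of gross exposures, all Nash allocations converge to a single point (Theorem~\ref{thm:ray}).

Second, we prove an \textbf{equivalence theorem}. When the pooled system has a unique worst-case measure, the limits of Nash allocations over all networks are exactly the points of a cooperative solution that we call the bail-in core (Theorem~\ref{thm:equiv}). Starting from any network, the banks can approach any of these points by adding offsetting bilateral loans. Under the expectation, the bail-in core is also the Pareto frontier of the Nash allocations of all networks with the given net positions, however small their exposures (Theorem~\ref{thm:pareto}).

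Third, we find a \textbf{sharp threshold for the Euler allocation} under Average Value-at-Risk, for moderate shocks with an atomless aggregate. If the gap between the Average Value-at-Risk and the Value-at-Risk of aggregate assets is at most the loss that society tolerates, then Nash allocations approach the Euler allocation whatever the topology, with an explicit error bound (Theorem~\ref{thm:euler}). If the gap is larger, there are three-bank systems in which no limit lies in the core (Theorem~\ref{thm:sharp}).

Section~\ref{sec:literature} reviews related work, and Section~\ref{sec:background} sets up the model. Section~\ref{sec:deep} contains the results for general risk measures. Section~\ref{sec:avar} is a case study of Average Value-at-Risk, and Section~\ref{sec:conclusion} concludes.

\subsection{Literature Review}\label{sec:literature}

\cite{FRW} and \cite{Armenti} allocate systemic risk by minimizing total capital. \cite{AF} prove that Nash allocations exist, give sufficient conditions for uniqueness, and compare them numerically with the minimal allocations. They do not bound the difference or study the dependence on gross exposures. We use their existence and optimization results. We never use uniqueness.

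On the cooperative side, \cite{Denault} justifies the Euler allocation through the core, and \cite{CHK} study the cores of risk allocation games. \cite{BFFM20} and \cite{SORTE} define fair systemic allocations as prices of optimal random transfers. In these works the pooling is assumed. Here it results from ordinary debt, and each bank only minimizes its own capital. Selecting among a continuum of equilibria by perturbing the game goes back to the demand game of \cite{Nash}.

That dense networks share losses is known from \cite{AG} and \cite{AOT}. \cite{DPY} study interbank debt as a form of bail-in, and \cite{Veraart} studies the removal of offsetting exposures. Our question concerns the equilibrium capital charges that such loss sharing produces.

We borrow several mathematical ideas. The operator that describes the limiting transfers is the divisible sandpile of \cite{LP}. Its nonexpansiveness is proved by the argument of \cite{BS}. The coalition bounds are averages of the bankruptcy games of \cite{ONeill}, in dual form. The density of rank-one networks is analogous to the theorem of \cite{MSS} that weighted Shapley values cover the core.

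\section{Background and Notation}\label{sec:background}

There are $N\geq 2$ banks, indexed by $[N]:=\{1,\ldots,N\}$. For $u\in\R^N$ and $A\subseteq[N]$, let $u(A):=\sum_{i\in A}u_i$. Vector inequalities are componentwise, and $\one$ is the vector of ones. Random variables are defined on $(\Omega,\mathcal F,\Pr)$, and relations between them hold almost surely. We write $\osc Z:=\esssup Z-\essinf Z$.

\subsection{Eisenberg-Noe Networks}

A \emph{network} $\bar p$ lists the obligation $\bar p_{ij}\geq0$ of bank $i$ to bank $j$, with $\bar p_{ii}=0$, and its obligation $b_i>0$ to society. The total and net liabilities of bank $i$ are
\[
\bar p_i:=b_i+\sum_{j\in[N]}\bar p_{ij},\qquad n_i:=\bar p_i-\sum_{j\in[N]}\bar p_{ji}.
\]
Both $b$ and $n$ sum to $B:=b([N])$. We fix $b$ and $n$, and let $\Net$ be the set of all networks with these values. Members of $\Net$ differ only in their gross exposures.

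\begin{assumption}\label{asmp:net}
For every bank $i$, we have $n_i>0$.
\end{assumption}

Define the matrix $M$ by $(Mu)_i:=\bar p_iu_i-\sum_j\bar p_{ji}u_j$. It is strictly diagonally dominant with nonpositive off-diagonal entries, so $M^{-1}\geq0$. Moreover, $M\one=n$, and for $A\subseteq[N]$,
\begin{equation}\label{eq:cut}
(Mu)(A)=\sum_{i\in A}b_iu_i+\sum_{i\in A,\,j\notin A}(\bar p_{ij}u_i-\bar p_{ji}u_j).
\end{equation}

For external assets $x\in\R^N_+$, let $q_i(x)\in[0,1]$ be the fraction of its obligations that bank $i$ pays at clearing, and let $e_i(x)\geq0$ be its equity. They are the unique solution of
\begin{equation}\label{eq:clearing}
Mq+e=x,\qquad e_i(1-q_i)=0\quad\text{for all }i\in[N].
\end{equation}
The map $q$ is increasing and Lipschitz, and $q(x)$ is the greatest $u\in[0,1]^N$ with $Mu\leq x$; see \cite{EN} and \citet[Proposition~4.1]{AF}. If $e_i>0$, then $q_i=1$ and $(Mq)_i\geq n_i$. Therefore,
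\begin{equation}\label{eq:equity}
0\leq e_i(x)\leq(x_i-n_i)^+.
\end{equation}

With $d=\one-q$, the clearing equation reads $e=(x-n)+Md$. The next lemma thus shows that $e$ is nonexpansive. We will also use it with $b=n=0$.

\begin{lemma}\label{lem:l1}
Let $M$ satisfy \eqref{eq:cut} with $b\geq0$. Suppose that $e=y+Md$ and $e'=y'+Md'$, where $d,e,d',e'\geq0$ and $d^\T e=d'^\T e'=0$. Then $\|e-e'\|_1\leq\|y-y'\|_1$.
\end{lemma}

\begin{proof}
Let $A:=\{i\mid e_i>e_i'\text{ or }d_i<d_i'\}$. By complementarity, $d\leq d'$ and $e\geq e'$ on $A$. The reverse inequalities hold off $A$. Hence \eqref{eq:cut} gives $(M(d-d'))(A)\leq0$, and
\[
\sum_i(e_i-e_i')^+=(e-e')(A)\leq\sum_i(y_i-y_i')^+.
\]
Exchanging the two solutions and adding completes the proof.
\end{proof}

The matrix $W:=M^{-1}\diag(n)$ is stochastic. We measure the \emph{depth} of a network by its minimum cut $\kappa$, and its segmentation by the Dobrushin coefficient $\delta$ of $W$:
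\[
\kappa:=\min_{\emptyset\neq A\subsetneq[N]}\sum_{i\in A,\,j\notin A}\bar p_{ij},\qquad
\delta:=\max_{f\in[0,1]^N}\max_{i,j}\big((Wf)_i-(Wf)_j\big).
\]
A sequence in $\Net$ is \textbf{deep} if $\kappa\to\infty$ along it. For the complete network with $n=b$ and $\bar p_{ij}=tb_ib_j/B$ for $i\neq j$, we have $\delta=1/(1+t)$ for every $N$.

\begin{lemma}\label{lem:mixing}
(i) If $\kappa>0$, then $\delta\leq(N-1)B/\kappa$.\\
(ii) If $0\leq x\leq\beta n$, then $|q_i(x)-\min\{1,x([N])/B\}|\leq\beta\delta$ for every $i$.
\end{lemma}

\begin{proof}
(i) Let $u=Wf$ with $f\in[0,1]^N$. Take two consecutive values $\theta<\theta'$ of $u$, and let $A:=\{i\mid u_i\geq\theta'\}$. We have $M(u-\theta\one)=\diag(n)(f-\theta\one)$. Summing over $A$ and using \eqref{eq:cut} gives $(\theta'-\theta)\kappa\leq B$. There are at most $N-1$ such gaps.

(ii) We have $q=Wf$ with $f_j=(x_j-e_j)/n_j$, which lies in $[0,\beta]$ by \eqref{eq:equity}. Hence $\max_iq_i-\min_iq_i\leq\beta\delta$. Summing \eqref{eq:clearing} gives $b^\T q=x([N])-e([N])$, so $b^\T q/B\leq\min\{1,x([N])/B\}$. Equality holds if $e=0$, and otherwise $\max_iq_i=1$. In both cases $\min\{1,x([N])/B\}$ lies between $\min_iq_i$ and $\max_iq_i$.
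\end{proof}

\subsection{Nash Allocations}

Fix a shock $X\in L^\infty(\R^N)$, a required recovery rate $\gamma\in(0,1)$, and a risk measure $\rho$.

\begin{assumption}\label{asmp:rho}
We have $\rho(Z)=\max_{Q\in\Q}\E_Q[-Z]$, where $\Q$ is a convex set of probability measures whose densities form a weakly compact subset of $L^1$.
\end{assumption}

Equivalently, $\rho$ is coherent and continuous from below \citep[Chapter~4]{FS}. This covers the expectation, Average Value-at-Risk, and every coherent risk measure on a finite space. The densities are uniformly integrable, and every sequence of them has a weakly convergent subsequence.

A capital vector $m$ is \emph{admissible} if $m\geq\um:=-\essinf X$. Bank $i$ \emph{passes its test} if its payment to society is acceptable, that is, if $\rho(b_iq_i(X+m)-\gamma b_i)\leq0$.

\begin{definition}[\citealp{AF}]\label{defn:nash}
An admissible $m$ is a \textbf{Nash allocation} if, for every $i$, $m_i$ is the least admissible capital at which bank $i$ passes its test, given $m_{-i}$.
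\end{definition}

Nash allocations exist, and one is obtained by minimizing $m([N])$ over the admissible vectors that pass all tests \citep[Corollary~4.3 and Theorem~4.4]{AF}. We call bank $i$ \emph{active} if $m_i>\um_i$. By continuity, every Nash allocation satisfies
\begin{equation}\label{eq:nash}
\min_{Q\in\Q}\E_Q[q_i(X+m)]\geq\gamma,\quad\text{with equality if bank $i$ is active.}
\end{equation}

\subsection{The Pooled System}

For a nonempty coalition $A$, the function $c\mapsto\min_{Q\in\Q}\E_Q[\min\{n(A),X(A)+c\}]$ is concave, and it increases strictly until it reaches $n(A)$. Let $c(A)$ be the point at which it equals $\gamma n(A)$. This is the capital that $A$ needs if its members pool their resources and settle with outsiders at face value. Directly from the definition,
\begin{equation}\label{eq:cbounds}
\gamma n(A)+\rho(X(A))\leq c(A)\leq\gamma n(A)-\essinf X(A).
\end{equation}
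The \textbf{pooled requirement} is $c^*:=c([N])$. Let $H:=\{m\in\R^N\mid m([N])=c^*\}$. The \textbf{core} consists of the $m\in H$ with $m(A)\leq c(A)$ for all nonempty $A$.

\begin{assumption}\label{asmp:floor}
We have $\um([N])<c^*$.
\end{assumption}

By \eqref{eq:cbounds}, this holds whenever the shock is \emph{moderate}, meaning that $\osc X_i<\gamma n_i$ for every $i$. Assumptions~\ref{asmp:net}, \ref{asmp:rho} and~\ref{asmp:floor} are in force from now on.

\begin{remark}\label{rem:sd}
The number $c^*$ is the scenario-dependent systemic risk measure of every network in $\Net$. Indeed, no redistribution of $x$ delivers more than $\min\{B,x([N])\}$ to society, and the redistribution proportional to $n$ delivers exactly this amount. In the notation of \citet[Remark~2.10]{AF}, this gives $R^{SD}(X)=\{m\geq\um\mid m([N])\geq c^*\}$.
\end{remark}

We write $S:=X([N])$ for aggregate assets, and define
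\[
Y:=S+c^*-B,\qquad q^*:=1-Y^-/B,\qquad y(m):=X+m-n.
\]
Here $Y$ is the surplus of the pooled system and $q^*\in[0,1]$ is its recovery rate. For $m\in H$, the individual surpluses $y_i(m)$ sum to $Y$. We have $\min_{Q\in\Q}\E_Q[q^*]=\gamma$, and we denote the set of minimizers by $\Q^*$. Its elements are the \emph{worst-case measures}. For $Q\in\Q^*$, we put $a:=\gamma n-\E_Q[X]$. Since $\E_Q[Y^-]=(1-\gamma)B$ and $Y^-\leq B$,
\begin{equation}\label{eq:Qstar}
Q\{Y<0\}\geq1-\gamma,\qquad a([N])+\E_Q[Y^+]=c^*.
\end{equation}

\section{Nash Allocations in Deep Markets}\label{sec:deep}

We first give bounds that hold in every network (Section~\ref{sec:bounds}). We then let exposures grow in a fixed direction (Section~\ref{sec:rays}), and finally in an arbitrary way (Section~\ref{sec:limits}). Given a Nash allocation $m$, we abbreviate $q(X+m)$ and $e(X+m)$ by $q$ and $e$.

\subsection{Bounds in Every Network}\label{sec:bounds}

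Define the constants
\[
\beta:=\gamma+\max_{i\in[N]}\frac{\osc X_i}{n_i},\qquad K:=\frac{\beta(2+\beta)}{1-\gamma}.
\]
Gross exposures cancel from the first inequality below. This is what allows us to treat arbitrary topologies.

\begin{lemma}\label{lem:onesided}
Let $m$ be a Nash allocation of a network in $\Net$. If bank $i$ is active and $Q\in\Q$ satisfies $\E_Q[q_i]=\gamma$, then
\begin{equation}\label{eq:onesided}
m_i\leq\gamma n_i-\E_Q[X_i-e_i].
\end{equation}
Consequently, $m_i\leq\max\{\um_i,c(\{i\})\}$ for every $i$, and $0\leq X+m\leq\beta n$.
\end{lemma}

\begin{proof}
By \eqref{eq:nash}, $\E_Q[q_j]\geq\gamma$ for all $j$. Hence \eqref{eq:clearing} gives
\[
\E_Q[X_i+m_i-e_i]=\gamma\bar p_i-\sum_j\bar p_{ji}\E_Q[q_j]\leq\gamma n_i,
\]
which is \eqref{eq:onesided}. Such a $Q$ exists for every active bank. By \eqref{eq:equity}, $\E_Q[\min\{n_i,X_i+m_i\}]\leq\gamma n_i$, so $m_i\leq c(\{i\})$. The last claim follows from \eqref{eq:cbounds}.
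\end{proof}

\begin{theorem}[Total capital]\label{thm:total}
Every Nash allocation $m$ of every network in $\Net$ satisfies
\[
0\leq m([N])-c^*\leq K\delta B,\qquad \max_i|q_i-q^*|\leq K\delta,\qquad |e([N])-Y^+|\leq2K\delta B.
\]
\end{theorem}

\begin{proof}
Let $c:=m([N])$ and $f(s):=\min_{Q\in\Q}\E_Q[\min\{1,(S+s)/B\}]$. Since $\min\{1,(S+c)/B\}\geq b^\T q/B$, \eqref{eq:nash} gives $f(c)\geq\gamma$, so $c\geq c^*$. By Assumption~\ref{asmp:floor}, some bank is active. Lemmas~\ref{lem:mixing} and~\ref{lem:onesided} then give $f(c)\leq\gamma+\beta\delta$. We claim that
\begin{equation}\label{eq:gap}
c-c^*\leq\frac{\beta(1+\beta)}{1-\gamma}\,\delta B.
\end{equation}
We have $c^*\geq\gamma B-\esssup S$ by \eqref{eq:cbounds}, and $c\leq\beta B-\esssup S$ by Lemma~\ref{lem:onesided}. Thus $c-c^*\leq\beta B$, which proves \eqref{eq:gap} if $\beta\delta\geq1-\gamma$.

Otherwise, $f(c)<1=f(\bar c)$ for $\bar c:=B-\essinf S$. Concavity of $f$ yields
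\[
(1-\gamma)\frac{c-c^*}{\bar c-c^*}\leq f(c)-\gamma\leq\beta\delta.
\]
Since $\bar c-c^*\leq(1-\gamma)B+\osc S\leq(1+\beta)B$, we again obtain \eqref{eq:gap}.

The first assertion follows from \eqref{eq:gap}, and the second from \eqref{eq:gap} and Lemma~\ref{lem:mixing}(ii). For the third, compare $e([N])=S+c-b^\T q$ with $Y^+=S+c^*-Bq^*$.
\end{proof}

\begin{remark}\label{rem:poa}
The least total capital that makes the system acceptable lies between $c^*$ and $m([N])$. Theorem~\ref{thm:total} therefore also bounds the inefficiency of Nash allocations.

The order $\delta$ is attained. Take the complete network with $N=2$ and $b=n=\one$. Let $X=(\xi,-\xi)^\T$, where $\xi=\pm s$ and $0<s<\min\{\gamma,(1-\gamma)/2\}$, and let $\rho$ be the worst case over the two states. Then $c^*=2\gamma$, and $(\gamma+\delta s)\one$ is a Nash allocation.
\end{remark}

When interbank assets and liabilities balance, the approach to $c^*$ is monotone.

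\begin{proposition}\label{prop:monotone}
Suppose that $n=b$, and multiply all interbank obligations of a network by $t\geq0$. The least total of a Nash allocation is nonincreasing in $t$.
\end{proposition}

\begin{proof}
Index all quantities by the multiplier, and let $0\leq s<t$. Since $M_s=\frac stM_t+(1-\frac st)\diag(b)$, the matrix $P:=M_t^{-1}M_s=\frac stI+(1-\frac st)W_t$ is stochastic. For $x\geq0$, we have $Pq^s(x)\in[0,1]^N$ and $M_tPq^s(x)\leq x$. Hence $q^t(x)\geq Pq^s(x)$. Any capital vector that passes all tests at $s$ therefore passes them at $t$. The claim follows from \citet[Theorem~4.4]{AF}.
\end{proof}

\subsection{Limits along Rays}\label{sec:rays}

A \emph{circulation} is an irreducible matrix $C\geq0$ with zero diagonal and $C\one=C^\T\one$. If $\bar p\in\Net$, then $\bar p+tC\in\Net$, and its coefficient $\delta$ is $O(1/t)$ by Lemma~\ref{lem:mixing}. The matrix of $\bar p+tC$ is $M+t\Lap$, where
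\[
(\Lap u)_i:=\sum_jC_{ji}(u_i-u_j).
\]
The kernel of $\Lap$ consists of the constant vectors, and its range consists of the vectors with zero sum.

For $y\in\R^N$ with $y([N])\geq0$, choose $\psi\geq0$ such that
\begin{equation}\label{eq:sweep}
\Phi^C(y):=y+\Lap\psi\geq0,\qquad\psi^\T\Phi^C(y)=0.
\end{equation}
To see that this is possible, minimize $\psi([N])$ over the nonempty closed set $\{\psi\geq0\mid y+\Lap\psi\geq0\}$. If complementarity failed at $i$, then lowering $\psi_i$ slightly would preserve every constraint. By Lemma~\ref{lem:l1}, $\Phi^C$ is well defined and nonexpansive in $\|\cdot\|_1$ on this halfspace. For $y([N])<0$, put $\Phi^C(y):=0$.

We call $\Phi^C$ the \textbf{bail-in operator}. It passes deficits along $C$ until surpluses absorb them, and its components sum to $y([N])^+$.

\begin{theorem}[Limits along rays]\label{thm:ray}
For every circulation $C$, there is a vector $r^C\in H$ such that, for every $\bar p\in\Net$, all Nash allocations of $\bar p+tC$ converge to $r^C$ as $t\to\infty$. If $\Q^*=\{Q\}$, then $r^C$ is the unique fixed point of the map $T^C\colon H\to H$ given by
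\begin{equation}\label{eq:T}
T^C(m):=\um+\Phi^C\big(a-\um+\E_Q[\Phi^C(y(m))]\big),
\end{equation}
and $T^C$ is a contraction in $\|\cdot\|_1$ with modulus $\gamma$.
\end{theorem}

\begin{proof}
Let $t_k\to\infty$, and let $m^k$ be a Nash allocation of $\bar p+t_kC$, with recovery rates $q^k$ and equities $e^k$. By Lemma~\ref{lem:onesided} and Theorem~\ref{thm:total}, the quantities
\[
m^k,\qquad\tau_k:=t_k(m^k([N])-c^*),\qquad\phi^k:=t_k(q^k-q^*\one)
\]
are uniformly bounded. Pass to a subsequence along which $m^k\to m\in H$ and $\tau_k\to\tau$. The clearing equations and their sum become
\begin{align}
\Lap\phi^k+t_k^{-1}M\phi^k+e^k&=X+m^k-q^*n,\label{eq:rescaled}\\
b^\T\phi^k+t_ke^k([N])&=t_kY^++\tau_k.\label{eq:summed}
\end{align}

\begin{itemize}
\item \textbf{Convergence of $\phi^k$:} Fix a state $\omega$. Let $\Gamma(m,\tau)$ be the set of $u\in\R^N$ such that
\[
\Lap u\leq X+m-q^*n,\qquad u\leq0\ \text{ if }Y\geq0,\qquad b^\T u\leq\tau\ \text{ if }Y\leq0.
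\]
Take a subsequence along which $\phi^k(\omega)$ converges to some $\phi$. By \eqref{eq:rescaled}, \eqref{eq:summed} and $q^k\leq\one$, we have $\phi\in\Gamma(m,\tau)$. We show that $\phi$ is the greatest element of this set.

Suppose that $u\in\Gamma(m,\tau)$ and that $u-\phi$ has a positive maximum, attained exactly on $A$. For $i\in A$, we eventually have $q_i^k<1$. This follows from $q_i^k\to q^*<1$ if $Y<0$, and from $\phi_i<u_i\leq0$ if $Y\geq0$. Hence $e_i^k=0$ eventually, and \eqref{eq:rescaled} gives $(\Lap(u-\phi))_i\leq0$. As $i$ is a maximum point, every $j$ with $C_{ji}>0$ belongs to $A$.

By irreducibility, $A=[N]$, so $e^k=0$ eventually. Then \eqref{eq:summed} forces $Y\leq0$ and $b^\T\phi=\tau$. This gives $b^\T u>\tau$, a contradiction. Thus all cluster points coincide, and $\phi^k$ converges almost surely to the greatest element $\phi$ of $\Gamma(m,\tau)$.

\item \textbf{The tests in the limit:} For $Q\in\Q^*$, \eqref{eq:nash} gives $\E_Q[\phi_i^k]\geq0$. Hence
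\begin{equation}\label{eq:limtest}
\E_Q[\phi_i]\geq0\quad\text{for all }Q\in\Q^*\text{ and }i\in[N].
\end{equation}
Suppose that $m_i>\um_i$. For large $k$, choose $Q^k\in\Q$ with $\E_{Q^k}[q_i^k]=\gamma$. Then $\E_{Q^k}[\phi_i^k]=t_k(\gamma-\E_{Q^k}[q^*])\leq0$. Along a subsequence, $Q^k$ converges weakly to some $Q$, and $Q\in\Q^*$ because $q_i^k\to q^*$ uniformly. Uniform integrability gives $\E_{Q^k}|\phi_i^k-\phi_i|\to0$. Therefore \eqref{eq:limtest} is an equality for this $i$ and this $Q$.

\item \textbf{Uniqueness of the limit:} Let $(m',\tau',\phi')$ be another limit of this kind, possibly for another $\bar p$. Choose $z$ with $\Lap z=m'-m$ and $b^\T z=\tau'-\tau$. Suppose that $\mu:=\max_iz_i>0$.

There is an $i$ with $z_i=\mu$ and $m_i'>\um_i$. If $z$ is constant, this follows from Assumption~\ref{asmp:floor}. Otherwise, irreducibility provides a maximum point with $(\Lap z)_i>0$, and there $m_i'>m_i\geq\um_i$.

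In every state, the vector $\phi+z-\mu1_{\{Y\geq0\}}\one$ belongs to $\Gamma(m',\tau')$. Hence $\phi_i'\geq\phi_i+\mu1_{\{Y<0\}}$. Choose $Q\in\Q^*$ with $\E_Q[\phi_i']=0$. By \eqref{eq:limtest} and \eqref{eq:Qstar}, we obtain $0\geq\mu(1-\gamma)$, a contradiction. Thus $z\leq0$, and $z=0$ by symmetry. This proves the first assertion.

\item \textbf{The fixed point equation:} Let $\Q^*=\{Q\}$. By \eqref{eq:rescaled}, $e^k$ converges to $e:=X+m-q^*n-\Lap\phi\geq0$, and $e([N])=Y^+$. On $\{Y>0\}$, the vector $\psi=-\phi$ satisfies \eqref{eq:sweep} for $y(m)$. Hence $e=\Phi^C(y(m))$ in every state. With $h:=\E_Q[\phi]$, taking expectations gives
\[
m-\um=(a-\um+\E_Q[e])+\Lap h.
\]
By the second step, $h\geq0$ and $h^\T(m-\um)=0$. Comparing with \eqref{eq:sweep}, we obtain $m=T^C(m)$.

For any $m\in H$, the outer argument in \eqref{eq:T} has sum $c^*-\um([N])>0$ by \eqref{eq:Qstar}. Thus $T^C$ maps $H$ into $H$. Finally, $\Phi^C(y(m))$ vanishes on $\{Y\leq0\}$, so Lemma~\ref{lem:l1} gives
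\[
\|T^C(m)-T^C(m')\|_1\leq Q\{Y>0\}\|m-m'\|_1\leq\gamma\|m-m'\|_1.\qedhere
\]
\end{itemize}
\end{proof}

\begin{remark}\label{rem:fair}
Suppose that $\Q^*=\{Q\}$ and $a\geq\um$. Since $\Phi^C$ fixes nonnegative vectors, \eqref{eq:T} reduces to $T^C(m)=a+\E_Q[\Phi^C(y(m))]$. Hence $r^C$ is the $Q$-price of the random allocation $q^*n+\Phi^C(y(r^C))-X$, which has total $c^*$ and makes the system acceptable. The limit thus has the form of the fair allocations of \cite{BFFM20}, with the network selecting the transfers.
\end{remark}

\subsection{The Set of All Limits}\label{sec:limits}

We call $m$ a \textbf{Nash limit} if $m^k\to m$ for Nash allocations $m^k$ of some deep sequence in $\Net$. Different links may grow at different rates. In this subsection, we assume that $\Q^*=\{Q\}$. This always holds for the expectation, and Section~\ref{sec:avar} gives a condition for Average Value-at-Risk.

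\begin{definition}\label{defn:bailin}
For $m\in H$ and $A\subseteq[N]$, let
\[
g_m(A):=\E_Q\Big[\min\Big\{Y^+,\sum_{i\in A}y_i(m)^+\Big\}\Big].
\]
The \textbf{bail-in core} $\BC$ is the set of admissible $m\in H$ such that
\begin{equation}\label{eq:bailin}
m(A)\leq a(A)+g_m(A)\quad\text{for every coalition $A$ of active banks.}
\end{equation}
\end{definition}

When the pooled system is solvent, the banks with a surplus cover the deficits of the others and share the remainder $Y^+$. Thus $g_m(A)$ is the value of the most equity that $A$ could keep. Condition \eqref{eq:bailin} says that no active coalition is charged more than the value of its required net payments plus this equity. No network appears in the definition.

For $v\in(0,\infty)^N$, consider the rank-one circulation $C_{ij}=v_iv_j$, $i\neq j$, which consists of offsetting bilateral loans. We write $\Phi^v$, $T^v$ and $r^v$ for the associated objects.

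\begin{theorem}[Equivalence]\label{thm:equiv}
Suppose that $\Q^*=\{Q\}$. The set of Nash limits, the bail-in core $\BC$, and the closure of $\{r^v\mid v\in(0,\infty)^N\}$ coincide.
\end{theorem}

We prepare the proof by studying $\Phi^v$. Here $(\Lap\psi)_i=v_i(v([N])\psi_i-v^\T\psi)$. If $y([N])>0$, complementarity in \eqref{eq:sweep} therefore gives
\begin{equation}\label{eq:levy}
\Phi_i^v(y)=(y_i-\theta v_i)^+,
\end{equation}
where $\theta\geq0$ is the unique number for which these components sum to $y([N])$. In particular, $\Phi^v(y)$ is continuous in $v$. Lowering $v_i$ does not lower $\theta$, and hence does not raise $\Phi_j^v(y)$ for $j\neq i$.

\begin{lemma}\label{lem:weights}
Let $m\in H$ and $y:=y(m)$.\\
(i) If $v^k\to v\in\R_+^N$ and $A:=\{i\mid v_i=0\}$, then $\E_Q[\Phi^{v^k}(y)(A)]\to g_m(A)$.\\
(ii) If $\zeta\in\R^N$ satisfies $\zeta(A)<g_m(A)$ for all nonempty $A$, then $\E_Q[\Phi^v(y)]-v=\zeta$ for some $v\in(0,\infty)^N$.
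\end{lemma}

\begin{proof}
(i) Only states with $Y>0$ contribute. Fix such a state, and let $\theta_k$ be as in \eqref{eq:levy}. We have $\Phi^{v^k}(y)(A)\leq\min\{Y,\sum_{i\in A}y_i^+\}$. Along a subsequence on which $\theta_k$ is bounded, the left side tends to $\sum_{i\in A}y_i^+$. Along one on which $\theta_k\to\infty$, the components outside $A$ eventually vanish, so it tends to $Y$. In either case the limit is the minimum. Dominated convergence completes the proof.

(ii) The set $V:=\{v\in(0,\infty)^N\mid\E_Q[\Phi^v(y)]-v\leq\zeta\}$ contains all large multiples of $\one$. Take a sequence in $V$ that minimizes $v([N])$ and converges to some $v\geq0$. If $A:=\{i\mid v_i=0\}$ were nonempty, then (i) would give $g_m(A)\leq\zeta(A)$. Hence $v>0$, and $v\in V$ by continuity. If the inequality for bank $i$ were strict, then lowering $v_i$ slightly would preserve it, and would also preserve all the other inequalities. This would contradict minimality.
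\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
We prove three inclusions.
\begin{itemize}
\item \textbf{Nash limits lie in $\BC$:} Let $m^k\to m$ along a deep sequence. Then $m\geq\um$, and $m\in H$ by Theorem~\ref{thm:total}. The equity maps of the networks vanish at $0$ and are nonexpansive by Lemma~\ref{lem:l1}. By the Arzel\`a-Ascoli theorem, a subsequence converges uniformly on compact sets. Along it, the random equities $e^k$ converge uniformly to some $e$. By \eqref{eq:equity} and Theorem~\ref{thm:total},
\begin{equation}\label{eq:feasible}
0\leq e_i\leq y_i(m)^+,\qquad e([N])=Y^+.
\end{equation}
Let $m_i>\um_i$. For large $k$, choose $Q^k\in\Q$ with $\E_{Q^k}[q_i^k]=\gamma$. Since $q_i^k\to q^*$ uniformly, every weak cluster point of $Q^k$ lies in $\Q^*$. Thus $Q^k\to Q$ weakly. Passing to the limit in \eqref{eq:onesided} gives $m_i\leq a_i+\E_Q[e_i]$. Summing over an active coalition and using \eqref{eq:feasible} yields \eqref{eq:bailin}.

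\item \textbf{Points of $\BC$ are limits of rank-one allocations:} Let $m\in\BC$ and $\varepsilon>0$. Put
\[
\zeta_i:=\begin{cases}m_i-a_i-\varepsilon&\text{if $i$ is active},\\ \min\{m_i-a_i,0\}-\varepsilon&\text{otherwise}.\end{cases}
\]
As $g_m$ is increasing, \eqref{eq:bailin} gives $\zeta(A)<g_m(A)$ for all nonempty $A$. Choose $v$ by Lemma~\ref{lem:weights}(ii). Applying \eqref{eq:levy} to the outer operator in \eqref{eq:T}, we find $\eta\geq0$ such that
\[
T_i^v(m)=\max\{\um_i,\;a_i+\zeta_i+(1-\eta)v_i\}\quad\text{for all }i.
\]
If $\eta\geq1$, then $T^v(m)\leq m$. If $\eta<1$, then $T^v(m)\geq m-\varepsilon\one$. Both $T^v(m)$ and $m$ lie in $H$, so in either case $\|T^v(m)-m\|_1\leq2N\varepsilon$. The modulus of $T^v$ does not depend on $v$, and hence
\[
\|r^v-m\|_1\leq\frac{2N\varepsilon}{1-\gamma}.
\]

\item \textbf{Limits of rank-one allocations are Nash limits:} Let $r^{v^k}\to m$, and fix any $\bar p\in\Net$. Add to $\bar p$ a multiple of the circulation given by $v^k$. By Theorem~\ref{thm:ray}, the multiple can be chosen so that the depth exceeds $k$ and all Nash allocations lie within $1/k$ of $r^{v^k}$. These allocations converge to $m$.\qedhere
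\end{itemize}
\end{proof}

The theorem tells us exactly when the topology ceases to matter.

\begin{corollary}\label{cor:euler}
Suppose that $\Q^*=\{Q\}$ and $a\geq\um$.\\
(i) If $Q\{Y>0\}=0$, then $\BC=\{a\}$. Moreover, $a$ lies in the core and is the Euler allocation:
\[
a_i=\gamma n_i+\frac{d}{ds}\rho(S+sX_i)\Big|_{s=0}.
\]
(ii) Let $m\in\BC$. Then $\BC=\{m\}$ if and only if, $Q$-almost surely on $\{Y>0\}$, either no component of $y(m)$ is negative or exactly one is positive.
\end{corollary}

\begin{proof}
(i) The set $\BC$ is nonempty by Theorem~\ref{thm:equiv}. Each $m\in\BC$ satisfies $m\leq a$, by \eqref{eq:bailin} for active banks and by $\um\leq a$ for the others. Since $a\in H$ by \eqref{eq:Qstar}, we have $m=a$. By \eqref{eq:cbounds}, $a(A)\leq\gamma n(A)+\rho(X(A))\leq c(A)$, so $a$ lies in the core.

For $A=[N]$ these are equalities, so $Q$ attains $\rho(S)$. Any $Q'\in\Q$ that attains $\rho(S)$ satisfies $\E_{Q'}[q^*]\leq\E_{Q'}[S+c^*]/B=\gamma$, and hence equals $Q$. A maximum of affine functions over a compact set is differentiable where the maximizer is unique, which gives the formula.

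(ii) Put $w_i:=\min\{Y^+,y_i(m)^+\}$. We have $w\geq\Phi^v(y(m))$ for all $v$, so $w([N])\geq Y^+$. The stated condition is equivalent to $w([N])=Y^+$ under $Q$.

If it holds, then $\Phi^v(y(m))=w$ under $Q$ for all $v$. As in (i), $m\leq a+\E_Q[w]$, and equality follows by comparing totals. By Remark~\ref{rem:fair}, $r^v=m$ for all $v$, so $\BC=\{m\}$.

Conversely, if $\BC=\{m\}$, then $\E_Q[\Phi^v(y(m))]=m-a$ for all $v$. Letting a single weight tend to zero, Lemma~\ref{lem:weights}(i) gives $m_i-a_i=\E_Q[w_i]$. Summing yields $\E_Q[w([N])]=\E_Q[Y^+]$, which is the condition.
\end{proof}

\begin{example}\label{ex:three}
Let $N=3$, $b=n=\one$ and $\gamma=0.95$, and let $\rho$ be the expectation risk measure. Suppose that $X$ equals $(0.5,0.5,0)^\T$ or $(0,0,0.5)^\T$ with equal probability. Then $\um=0$, $c^*=2.2$ and $a=0.7\one$, and $Y$ equals $0.2$ or $-0.3$.

The inequalities for single banks give $m_1,m_2\leq0.8$ and $m_3\leq0.7$, so all banks are active. The coalition $\{1,2\}$ gives $m_1+m_2\leq1.5$. The remaining inequalities then hold, and
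\[
\BC=\{(0.7+\mu,\;0.8-\mu,\;0.7)^\T\mid0\leq\mu\leq0.1\}.
\]
Banks 1 and 2 have the same assets and net liabilities, yet their gross exposures can shift the amount $0.1$ between them.

The core requires $m_1+m_3\leq1.4$ and $m_2+m_3\leq1.4$. It contains $(0.9,0.9,0.4)^\T$ and is disjoint from $\BC$. No Nash limit rewards bank 3 enough for hedging the others.
\end{example}

Under the expectation, the bail-in core is also relevant for networks that are not deep. From any network, the banks can add offsetting loans that bring the total arbitrarily close to $c^*$, while no bank's charge rises by more than an arbitrarily small amount.

\begin{theorem}[Pareto frontier]\label{thm:pareto}
Let $\rho(Z)=-\E[Z]$. For every Nash allocation $m$ of every network in $\Net$, there is an $m'\in\BC$ with $m'\leq m$. Hence $\BC$ is the set of minimal elements of the closure of the set of all these Nash allocations.
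\end{theorem}

\begin{proof}
Here $Q=\Pr$. Let $e$ be the equity at $m$, and put $\xi:=m-a-\E[e]$. By \eqref{eq:onesided}, $\xi_i\leq0$ for active $i$. Also, $\xi([N])=\E[b^\T q]-\gamma B\geq0$. The set $D:=\{u\in H\mid\um\leq u\leq m\}$ is nonempty, compact and convex.

For $u\in D$, let $w_i:=\min\{e_i,y_i(u)^+\}$. By \eqref{eq:equity}, $w_i\geq e_i-(m_i-u_i)$. Since $e([N])\geq S+m([N])-B$, it follows that $w([N])\geq Y^+$. Define $e^u:=(Y/w([N]))w$ on $\{Y>0\}$ and $e^u:=0$ elsewhere. Then $e^u\leq e$, and $e^u$ satisfies \eqref{eq:feasible} with $u$ in place of $m$. Set
\[
F_i(u):=\min\big\{m_i,\max\{\um_i,a_i+\E[e_i^u]\}\big\}.
\]
We have $F_i(u)\geq a_i+\E[e_i^u]+\xi_i$. For active $i$, this follows from $\xi_i\leq0$ and $e^u\leq e$. For the other banks, it follows from $F_i(u)=m_i$ and $e^u\leq e$. By \eqref{eq:Qstar}, $F(u)([N])\geq c^*$. Thus
\[
u\mapsto\um+\frac{c^*-\um([N])}{F(u)([N])-\um([N])}\,(F(u)-\um)
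\]
is a continuous map of $D$ into itself. By Brouwer's theorem it has a fixed point $m'$, and $m'\leq F(m')$. Every bank that is active at $m'$ therefore satisfies $m_i'\leq a_i+\E[e_i^{m'}]$. Summing over coalitions shows that $m'\in\BC$.

By Theorem~\ref{thm:equiv}, $\BC$ is compact and is contained in the closure of the set of Nash allocations. Every point of this closure therefore dominates a point of $\BC$. As all points of $\BC$ have the same total, the last assertion follows.
\end{proof}

\section{Case Study: Average Value-at-Risk}\label{sec:avar}

Let $\rho=\AVaR_\alpha$ with $\alpha\in(0,1)$, so that $\Q$ consists of the measures with density at most $1/\alpha$. Recall that $Q\in\Q$ minimizes $\E_Q[Z]$ if and only if its density is $1/\alpha$ where $Z$ is below its lower $\alpha$-quantile, and $0$ where $Z$ is above it.

Let $s_\alpha:=\inf\{s\mid\Pr\{S\leq s\}\geq\alpha\}$, so that $-s_\alpha$ is the Value-at-Risk of aggregate assets, taken at the lower quantile. The behavior of Nash allocations is governed by the condition
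\begin{equation}\label{eq:tail}
\AVaR_\alpha(S)+s_\alpha\leq(1-\gamma)B.
\end{equation}
For the function $f$ in the proof of Theorem~\ref{thm:total}, we have $f(B-s_\alpha)=1-(\AVaR_\alpha(S)+s_\alpha)/B$. Hence \eqref{eq:tail} is equivalent to $s_\alpha+c^*\leq B$, and thus to $\Pr\{Y\leq0\}\geq\alpha$. It says that the pooled system has no surplus in its worst $\alpha$-tail.

\subsection{Convergence to the Euler Allocation}

Suppose that $S$ has no atoms and that \eqref{eq:tail} holds. Then $Q=\Pr\{\,\cdot\mid S\leq s_\alpha\}$ is the only worst-case measure, $Q\{Y>0\}=0$, and
\[
a_i=\gamma n_i-\E[X_i\mid S\leq s_\alpha].
\]
This is the required net payment of bank $i$ plus its marginal expected shortfall. For a moderate shock, we have $a\geq\um$. Corollary~\ref{cor:euler} then shows that $a$ is the only Nash limit and lies in the core. The next result bounds the error in every network.

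\begin{theorem}[Euler allocation]\label{thm:euler}
Suppose that $S$ has no atoms, that \eqref{eq:tail} holds, and that $a\geq\um$. Every Nash allocation $m$ of every network in $\Net$ satisfies
\[
\frac{\|m-a\|_1}{B}\leq\frac{2\beta}{\alpha}\,\Pr\{s_\alpha-2K\delta B\leq S\leq s_\alpha\}.
\]
In particular, if $S/B$ has a density bounded by $D$, then $\|m-a\|_1/B\leq4\beta KD\delta/\alpha$.
\end{theorem}

\begin{proof}
Let $G:=\{S<s_\alpha-2K\delta B\}$. Take an active bank $i$ and a measure $Q_i\in\Q$ with $\E_{Q_i}[q_i]=\gamma$. The lower $\alpha$-quantile of $q^*$ is $\ell^*:=(s_\alpha+c^*)/B$. By Theorem~\ref{thm:total}, the lower $\alpha$-quantile $\ell$ of $q_i$ is at least $\ell^*-K\delta$. On $G$, we have
\[
q_i\leq q^*+K\delta<\ell^*-K\delta\leq\ell\leq1.
\]
Hence $e_i=0$ on $G$, and both $Q_i$ and $Q$ have density $1/\alpha$ there.

Put $x_i:=X_i+m_i$. By \eqref{eq:equity} and Lemma~\ref{lem:onesided}, $0\leq x_i-e_i$ and $x_i\leq\beta n_i$. Thus \eqref{eq:onesided} gives
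\[
m_i-a_i\leq\E_Q[x_i]-\E_{Q_i}[x_i-e_i]\leq\beta n_iQ(G^c),
\]
since the two integrals over $G$ cancel. For a bank that is not active, the same bound holds because $m_i=\um_i\leq a_i$. Finally, $m([N])\geq c^*=a([N])$, so
\[
\|m-a\|_1\leq2\sum_i(m_i-a_i)^+\leq2\beta BQ(G^c).\qedhere
\]
\end{proof}

\subsection{Sharpness of the Threshold}

Condition \eqref{eq:tail} involves only the aggregate $S$. When it fails, the same aggregate can be split among three banks so that competition never reaches the core.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $N=3$ and $X=(S,S,-S)^\T$, where $S$ has no atoms and $\osc S<\gamma\min_in_i$. If \eqref{eq:tail} holds, then every Nash limit lies in the core. If it fails, then no Nash limit lies in the core.
\end{theorem}

\begin{proof}
The shock is moderate, so the first assertion follows from Corollary~\ref{cor:euler}. Assume now that $\Pr\{Y\leq0\}<\alpha$. Suppose that $m^k\to m$ along a deep sequence, with $m$ in the core.

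\begin{itemize}
\item \textbf{Bank 2 keeps the surplus under its own worst-case measure:} Since $X_1+X_3=0$, we have $c(\{1,3\})=\gamma(n_1+n_3)$. Hence $m_2\geq c^*-\gamma B+\gamma n_2$. By \eqref{eq:cbounds}, this gives $m_2\geq\gamma n_2-\esssup S>\um_2$, so bank 2 is eventually active.

Let $Q^k$ be any minimizer of $\E_Q[q_2^k]$ over $\Q$. By \eqref{eq:onesided} and $\E_{Q^k}[Y^-]\leq(1-\gamma)B$,
\[
\E_{Q^k}[e_2^k]\geq m_2^k-\gamma n_2+\E_{Q^k}[S]\geq\E_{Q^k}[Y]+(1-\gamma)B-o(1)\geq\E_{Q^k}[Y^+]-o(1).
\]
By Theorem~\ref{thm:total}, $e_2^k\leq Y^++o(1)$ uniformly. Therefore,
\begin{equation}\label{eq:keep}
\E_{Q^k}|Y^+-e_2^k|\to0.
\end{equation}

\item \textbf{The same holds under $\Pr$:} Let $G_k:=\{q_2^k<1\}$, so that $e_2^k=0$ on $G_k$. Every $Q\in\Q$ charges $\{Y>0\}$, so $\min_{Q\in\Q}\E_Q[Y^+]>0$. If $\Pr(G_k)\geq\alpha$, then $Q^k$ is carried by $G_k$. By \eqref{eq:keep}, this happens for only finitely many $k$.

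For the remaining $k$, choose the minimizer with density $1/\alpha$ on $G_k$ and constant density $(1-\Pr(G_k)/\alpha)/(1-\Pr(G_k))$ elsewhere. Then \eqref{eq:keep} gives $\E[Y^+1_{G_k}]\to0$, so
\[
\limsup_k\Pr(G_k)\leq\Pr\{Y\leq0\}<\alpha.
\]
The densities are therefore eventually bounded away from zero, and $e_2^k\to Y^+$ in $L^1(\Pr)$.

\item \textbf{Contradiction:} The same argument with the coalition $\{2,3\}$ gives $e_1^k\to Y^+$ in $L^1(\Pr)$. But $e_1^k+e_2^k\leq Y^++o(1)$ by Theorem~\ref{thm:total}, and $\E[Y^+]>0$.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In deep Eisenberg-Noe markets, Nash allocations divide the scenario-dependent requirement, although the banks never agree to cooperate. When the worst-case measure is unique, the possible divisions form the bail-in core. If the pooled system has no surplus under that measure and the Euler allocation is admissible, then it is the only outcome. This gives it a noncooperative foundation. Otherwise, gross exposures can move charges between banks, and all outcomes can lie outside the ordinary core.

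These results also bear on regulation. In balanced networks, scaling up interbank exposures never raises the least total Nash capital. Under the expectation, every Nash allocation is weakly dominated, bank by bank, by a Nash limit. A regulator who adopts the rule should expect it to reward offsetting loans.

Two questions remain open. With several worst-case measures, as for Average Value-at-Risk beyond the threshold \eqref{eq:tail}, we have proved convergence along rays but have not described the set of all limits. Our model also has no bankruptcy costs. Such costs would grow with gross exposures, and it would be valuable to know the depth at which they outweigh the gains from pooling.

\end{document}
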